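\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\eps{\varepsilon}
\def\cV{\mathcal V}
\def\cG{\mathcal G}
\def\cI{\mathcal I}
\def\cJ{\mathcal J}
\def\tP{\widetilde P}
\def\oW{\overline W}
\def\oQ{\overline Q}
\def\oS{\overline S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{\bf One-Shot Distributed Principal Component Analysis with Bias Corrected Spectral Projectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis often has to be performed on data that are spread over many machines. In the one-shot approach each machine sends a few vectors to a server, which combines them without further communication. Local eigenvectors are biased, so the existing guarantees for this approach match the pooled sample only when the machines are few or the distribution is symmetric. In this paper we remove both restrictions by bias correction. For every sub-Gaussian distribution on $\RR^d$ and every number of machines, $3k+1$ vectors per machine suffice to estimate the leading $k$ dimensional eigenspace at the centralized rate, essentially as soon as one machine can estimate it to constant accuracy. We also show that this last requirement is necessary. In the Gaussian spiked model with $n$ observations per machine, $O(d\log (nd))$ bits per machine suffice above the threshold. A constant factor below it, every one-shot protocol with the centralized rate needs order $d\min\{n,d\}$ bits, which is the size of the local data or of the local covariance matrix.
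\end{abstract}

\section{Introduction}

Large data sets are commonly stored on many machines, and moving them is often more expensive than computing with them. The least demanding way to learn from such data is the one-shot paradigm: every machine sends one short message, and a server produces the estimate. The machines need not be online at the same time and never revisit their data.

The main obstacle is bias. If each of $m$ machines computes an estimator with bias $b$ and variance $v$, their average has mean squared error $b^2+v/m$, so additional machines stop helping once $m>v/b^2$. Guo, Shi and Wu \cite{GSW} analyzed a remedy for kernel ridge regression. There the bias is a resolvent applied to the unknown target. One can therefore estimate it by substituting the estimator for the target, and after this estimate is subtracted the remaining bias contains the small factor twice. The purpose of this paper is to bring bias correction before averaging to principal component analysis (PCA), and to determine when one round of communication is enough for that problem.

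Suppose that each of $m$ machines holds $n$ independent copies of a centered random vector in $\RR^d$. We wish to estimate the projector $P$ onto the $k$ leading eigenvectors of its covariance matrix $\Sigma$. Let $r$ be the effective rank of $\Sigma$ and $\kappa$ the ratio of $\|\Sigma\|$ to the eigengap. PCA on the pooled data has squared Frobenius error $O(\kappa^2kr/(mn))$, which we call the centralized rate. For the average of the local projectors, Fan, Wang, Wang and Zhu \cite{FWWZ} proved a bound of order
\begin{equation}\label{eq:fan}
\frac{\kappa^2kr}{mn}+k\left(\frac{\kappa^2r}{n}\right)^2 .
\end{equation}
The second term is the squared bias. It is absent under a symmetry assumption on the distribution, but in general it confines the centralized rate to $m\lesssim n/(\kappa^2r)$. Other one-shot estimators have a term of the same kind \cite{GSS,BW,CBD}, and it has been removed by spending more rounds \cite{GSS,CLLY,Few}. This leaves open whether one round with $O(dk)$ numbers per machine can attain the centralized rate for all $m$, and how large $n$ must be for this. We show that it can when $n\gtrsim\kappa^2(r+\log n)$, and that order $\kappa^2r$ observations are necessary in general.

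The paper is organized as follows. Section \ref{sec:results} describes the estimator and states the results. Section \ref{sec:discuss} compares them with earlier work and identifies the techniques we borrow. Sections \ref{sec:pre}--\ref{sec:lower} contain the proofs.

\section{Main results}\label{sec:results}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $s_k(\cdot)$ for the $k$th largest singular value, and $A^+$ for the pseudoinverse. Fix $1\le k<d$. For a symmetric matrix $A$ with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_d(A)$, its \emph{gap} is $\lambda_k(A)-\lambda_{k+1}(A)$, and $\Pi(A)$ is the orthogonal projector onto $k$ leading eigenvectors, with ties broken by a fixed rule. For a projector $P$ we put $P^\perp=I-P$.

Let $x\in\RR^d$ be centered with covariance $\Sigma$. Our only assumption on the shape of its distribution is the sub-Gaussian condition of \cite{FWWZ},
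\begin{equation}\label{eq:subg}
\|\langle u,x\rangle\|_{\psi_2}\le\sigma\,(u^\top\Sigma u)^{1/2}\qquad\text{for all }u\in\RR^d .
\end{equation}
Suppose that $\Sigma$ has gap $\Delta>0$, and denote
\[
P=\Pi(\Sigma),\qquad \kappa=\frac{\|\Sigma\|}{\Delta},\qquad r=\frac{\tr\Sigma}{\|\Sigma\|},\qquad \eps^2=\frac{\kappa^2r}{n}.
\]
The upper bounds require
\begin{equation}\label{eq:n}
n\ge C_*\,\kappa^2(r+\log n),
\end{equation}
where $C_*$ is a sufficiently large constant depending only on $\sigma$. This condition does not involve $m$. It holds once $n$ exceeds a suitable multiple of $\kappa^2(r+\log\kappa)$. The letters $C,c$ denote positive constants that depend only on $\sigma$, not on $C_*$, and may change from line to line. Note that $\kappa,r\ge1$ and $k\Delta\le\tr\Sigma$. Hence under \eqref{eq:n},
\begin{equation}\label{eq:basic}
1/n\le\eps^2\le 1/C_*,\qquad k\le\kappa r\le n .
\end{equation}

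\subsection{Error bound for a single data set}

A machine takes four disjoint parts of size $n_0=\lfloor n/5\rfloor$ from its data, and one further observation $x$. The sample covariance of a set of observations means the average of $x_ix_i^\top$ over that set. Let $A,\Sigma',\Sigma''$ be the sample covariances of the first three parts. From the fourth part take $J=\lceil\log_4n\rceil$ disjoint blocks of size $\lfloor n_0/J\rfloor$, with sample covariances $\Sigma_1,\dots,\Sigma_J$.

The projector $P$ is a contour integral of the resolvent $G(z)=(zI-\Sigma)^{-1}$. The error of the pilot estimator $R(z)=(zI-A)^{-1}$ is
\[
G-R=R(\Sigma-A)G .
\]
As in \cite{GSW}, the error is an operator applied to the target. We estimate it by substituting the current estimator for $G$ and an unused block for $\Sigma$, and we repeat. For a permutation $\pi$ of $\{1,\dots,J\}$ let
\begin{equation}\label{eq:rec}
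G^\pi_0=R,\qquad G^\pi_t=R+R\,(\Sigma_{\pi(t)}-A)\,G^\pi_{t-1},\quad t=1,\dots,J .
\end{equation}
If $A$ has a positive gap, define
\begin{equation}\label{eq:Pcirc}
P^\circ=\frac1{J!}\sum_\pi\frac1{2\pi \mathrm i}\oint G_J^\pi(z)\,dz ,
\end{equation}
where the contour winds once around the $k$ largest eigenvalues of $A$ and around no others. The \emph{bias corrected projector} $P^\sharp$ equals $P^\circ$ if $A$ has a positive gap and $\|P^\circ\|_F\le n\sqrt k$, and equals $0$ otherwise. It is a real matrix, but in general not itself a projector.

\begin{theorem}\label{thm:single}
If \eqref{eq:subg} and \eqref{eq:n} hold, then
\[
\bE\|P^\sharp-P\|_F^2\le Ck\eps^2\qquad\text{and}\qquad\|\bE P^\sharp-P\|_F^2\le \frac{Ck\eps^2}{n^2}.
\]
\end{theorem}

Thus the mean squared error obeys the usual bound for PCA, while the bias is small even if $\eps$ is a constant.

\subsection{Error bound for distributed PCA}

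Let the columns of $V\in\RR^{d\times k}$ be orthonormal with $VV^\top=\Pi(\Sigma')$. The machine sends the $3k+1$ vectors
\begin{equation}\label{eq:message}
V,\qquad U=P^\sharp V,\qquad Y=\Sigma''U,\qquad x .
\end{equation}
From each message the server forms
\[
W=UV^\top,\qquad Q=YV^\top,\qquad S=xx^\top ,
\]
and it computes their averages $\oW,\oQ,\oS$ over the machines. Let $\tP$ be the projector onto $k$ leading left singular vectors of $\oW$. If $m\le n^2$, the output is $\widehat P=\tP$.

For larger $m$ the bias left in Theorem \ref{thm:single} may matter, and the server makes a second correction. Since $\oQ$ is close to $\Sigma\oW$, the matrix $\oQ\,\oW^+\tP$ estimates $\Sigma\tP$, although no machine has seen $\tP$. The server uses it to estimate and subtract the relevant block of the error of $\oS$:
\begin{equation}\label{eq:server}
\Gamma=\tP^\perp\bigl(\oQ\,\oW^+-\oS\bigr)\tP,\qquad \Sigma^\sharp=\oS+\Gamma+\Gamma^\top,\qquad\widehat P=\Pi(\Sigma^\sharp)\qquad(m>n^2).
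\end{equation}
The error of $\tP$ then enters only through its product with the error of $\oS$, and the latter decays like $m^{-1/2}$. The procedure uses no knowledge of $\sigma,\Delta,\kappa$ or $r$.

\begin{theorem}\label{thm:dist}
If \eqref{eq:subg} and \eqref{eq:n} hold, then for every $m\ge1$,
\begin{equation}\label{eq:main}
\bE\|\widehat P-P\|_F^2\le C\,\frac{\kappa^2kr}{mn}.
\end{equation}
\end{theorem}

The messages do not have to become more precise as $m$ grows. In a \emph{one-shot protocol with $B$ bits}, each machine computes a word of a prefix-free binary code from its own data and a random seed. The seed is independent of the data and may be shared. The expected length of each word is at most $B$ under every distribution in the model, and the server outputs an orthogonal projector of rank $k$.

\begin{theorem}\label{thm:bits}
There is a one-shot protocol with $Cdk\log(nd)$ bits that satisfies \eqref{eq:main} for every $m\ge1$ and every distribution for which \eqref{eq:subg} and \eqref{eq:n} hold and $1\le\|\Sigma\|\le2$.
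\end{theorem}

The last condition only fixes the unit in which numbers are rounded.

\subsection{Lower bound for small local samples}

Consider $k=1$ and the spiked model
\begin{equation}\label{eq:spike}
x\sim N(0,I+\theta vv^\top),\qquad |v|=1,\qquad 0<\theta\le1,\qquad d\ge3,
\end{equation}
where $\theta$ is known. Here $\kappa^2r\asymp d/\theta^2$, and all constants are absolute. The minimax risk for the pooled data is of order $\min\{1,d/(mn\theta^2)\}$; see \cite{CMW,VL}.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:spike} and $n\theta^2\le d/400$.
\begin{enumerate}
\item[(i)] For every $m\ge1$, every one-shot protocol with $B\ge1$ bits satisfies
\[
\sup_{|v|=1}\bE\|\widehat P-vv^\top\|_F^2\ge\min\left\{\frac12,\ \frac{c\,d^3}{m\theta^2(n+d)B}\right\}.
\]
\item[(ii)] If each machine may send $B=sd$ real numbers, where $1\le s\le\min\{n,d\}$ is an integer, then the risk $Cd^3/(m\theta^2(n+d)B)$ is attainable in one round.
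\end{enumerate}
\end{theorem}

Theorem \ref{thm:bits} and Theorem \ref{thm:lower} (i) immediately give a dichotomy.

\begin{corollary}\label{cor}
Assume \eqref{eq:spike}.
\begin{enumerate}
\item[(i)] If $n\theta^2\ge 4C_*(d+\log n)$, then for every $m$ a one-shot protocol with $Cd\log(nd)$ bits has risk at most $Cd/(mn\theta^2)$.
\item[(ii)] If $n\theta^2\le d/400$ and a one-shot protocol with $B\ge1$ bits has risk at most $Kd/(mn\theta^2)<\frac12$ for all $v$, then $B\ge c\,d\min\{n,d\}/K$.
\end{enumerate}
\end{corollary}

For example, when $\theta=1$ and $m$ is large, changing $n$ from a large multiple of $d$ to a small one raises the cost of the centralized rate from $O(d\log d)$ to $\Omega(d^2)$ bits per machine.

\section{Relations to existing work and discussions}\label{sec:discuss}

Garber, Shamir and Srebro \cite{GSS} averaged the local leading eigenvectors after aligning their signs. Their squared error contains a term of order $n^{-2}$, and they proved that this term is unavoidable for their estimator. Fan et al.\ \cite{FWWZ} obtained \eqref{eq:fan} and showed that the bias vanishes under symmetric innovation, that is, when the law of $x$ is invariant under sign changes of its coordinates in an eigenbasis of $\Sigma$. Averaging local low rank approximations \cite{BW} and averaging after Procrustes alignment \cite{CBD} also lead to bounds with a term that does not decrease with $m$. The paper \cite{Deb} corrects local eigenvectors in a high dimensional spiked model and studies consistency there. The paper \cite{Few} points out that the one-round bias can be of constant order when $n$ is comparable to $d$, and reduces it by further rounds.

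When $\eps$ is a small constant, \eqref{eq:fan} yields the centralized rate only for a bounded number of machines. Theorem \ref{thm:dist} yields it for all $m$, under the same distributional assumption and with the same order of communication. To our knowledge, such a guarantee without symmetry was previously available only for interactive methods such as \cite{GSS,CLLY}. Theorem \ref{thm:lower} shows where interaction is really needed. For $\theta=1$ and $n=\lfloor d/400\rfloor$, the distributed power method reaches the centralized rate in logarithmically many rounds of $d$ numbers each \cite{GSS}, whereas a single round needs $\Omega(d^2)$ bits. We are not aware of an earlier lower bound of this kind for PCA.

Correcting the bias before averaging follows \cite{GSW}, where the corrected regression estimator is credited to earlier work of Wu, and \eqref{eq:rec} resembles the plug-in correction through a resolvent used there. A different first order correction for one-shot averaging appears in \cite{ZDW}. Once unrolled, \eqref{eq:Pcirc} is the classical perturbation series \cite{Kato} with each term estimated by a U-statistic. Unbiased estimation of Taylor terms around a pilot is well known in functional estimation \cite{MNR,KLi}. For a single ordering of the blocks, the direct estimate of the $j$th term is $(C\eps\sqrt J)^j$, which would require $n\gtrsim\kappa^2r\log n$. Lemma \ref{lem:ustat} shows that averaging over the orderings avoids this loss, and this is why our threshold matches the lower bound. The correction \eqref{eq:server} resembles the one-step estimator of \cite{HH}, which obtains its correction from a second round.

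Combining Fisher information with a van Trees inequality under communication constraints follows \cite{BHO}. A gap between interactive and noninteractive protocols for sparse means was proved in \cite{ACST}. The entropy inequality in Lemma \ref{lem:BL} is a form of the Brascamp--Lieb inequality on the rotation group from \cite{BCLM}, proved by the heat flow method of \cite{CLL}. Our contribution in Section \ref{sec:lower} is to apply it to random planes drawn from the posterior distribution of a single machine.

We close with some remarks on scope. The sum in \eqref{eq:Pcirc} need not be enumerated: a recursion over subsets of blocks evaluates the integrand with $O(J2^J)=O(\sqrt n\log n)$ matrix products. Sample splitting costs a constant factor in \eqref{eq:main}, which we have not optimized. The lower bound is proved for $k=1$, and Corollary \ref{cor} locates the threshold only up to constants, for $\log n\lesssim d$. We do not determine whether the logarithm in Theorem \ref{thm:bits} is needed.

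\section{Preliminary lemmas}\label{sec:pre}

The tail bound in the first lemma is due to Koltchinskii and Lounici \cite{KL}. The moment bound follows by integration.

\begin{lemma}\label{lem:cov}
Assume \eqref{eq:subg} and let $\widehat\Sigma$ be the sample covariance of $s$ observations. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\left(\sqrt{\frac{r+t}{s}}+\frac{r+t}{s}\right).
\]
If $p\ge1$ and $r+p\le s$, then $(\bE\|\widehat\Sigma-\Sigma\|^p)^{1/p}\le C\|\Sigma\|\sqrt{(r+p)/s}$.
\end{lemma}

\begin{lemma}\label{lem:pert}
Let $A,E$ be symmetric, let $A$ have gap $g>0$, and put $P_0=\Pi(A)$, $P_1=\Pi(A+E)$. Then
\begin{enumerate}
\item[(i)] $\|P_1-P_0\|\le2\|E\|/g$ and $\|P_1-P_0\|_F\le2\sqrt{2k}\,\|E\|/g$;
\item[(ii)] $\|P_1-P_0\|_F\le2\|E\|_F/g$;
\item[(iii)] if $\|E\|\le g/4$, then $\|P_1-P_0\|_F\le6\|P_0^\perp EP_0\|_F/g$.
\end{enumerate}
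\end{lemma}

\begin{proof}
If $\|E\|<g/2$, the $\sin\Theta$ theorem \cite{DK} and Weyl's inequality give $\|P_1-P_0\|\le\|E\|/(g-\|E\|)$. Otherwise use $\|P_1-P_0\|\le1$. Since $P_1-P_0$ has rank at most $2k$, (i) follows.

For the rest we use the curvature argument of \cite{VL}. Let $\delta=\|P_1-P_0\|_F$. The matrices $F_0=P_0P_1^\perp P_0$ and $F_1=P_0^\perp P_1P_0^\perp$ are positive semidefinite with trace $\delta^2/2$. Moreover,
\[
P_1-P_0=F_1-F_0+P_0^\perp P_1P_0+P_0P_1P_0^\perp,\qquad\|P_0^\perp P_1P_0\|_F\le\delta/\sqrt2 .
\]
Since $P_1$ maximizes $\langle A+E,\cdot\rangle$ among projectors of rank $k$,
\[
\frac{g\delta^2}2\le\langle A,F_0-F_1\rangle=\langle A,P_0-P_1\rangle\le\langle E,P_1-P_0\rangle .
\]
The right side is at most $\delta\|E\|_F$, which gives (ii). It is also at most $\|E\|\delta^2+\sqrt2\,\delta\|P_0^\perp EP_0\|_F$, which gives (iii).
\end{proof}

For a symmetric $A$ with gap $g>0$ and resolvent $R$, and for $j\ge1$, let $T_j[E_1,\dots,E_j]$ be the average of
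\[
\frac1{2\pi\mathrm i}\oint RE_1RE_2\cdots RE_jR\,dz
\]
over all orderings of $E_1,\dots,E_j$, with the contour as in \eqref{eq:Pcirc}. This is a symmetric multilinear map.

\begin{lemma}\label{lem:taylor}
We have $\|T_j[E_1,\dots,E_j]\|_F\le\sqrt k\,(4/g)^j\prod_i\|E_i\|$. If $E$ is symmetric and $\|E\|<g/2$, then $\Pi(A+E)=\Pi(A)+\sum_{j\ge1}T_j[E,\dots,E]$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the midpoint of $\lambda_{k+1}(A)$ and $\lambda_k(A)$. Take as contour the boundary of a large half disc centered at $\zeta$ and lying to the right of the line $\operatorname{Re}z=\zeta$. On it $\|R\|\le2/g$. By Weyl's inequality it encloses exactly the $k$ largest eigenvalues of $A+E$. Integrating the Neumann series of $(zI-A-E)^{-1}$ proves the expansion.

Put $P_0=\Pi(A)$. The product obtained from $RE_1\cdots E_jR$ by replacing every $R$ with $P_0^\perp R$ is holomorphic inside the contour, so we may subtract it from the integrand. The difference telescopes into $j+1$ products, each containing a factor $P_0R$ of rank $k$. Its Frobenius norm is therefore at most $(j+1)\sqrt k\,\|R\|^{j+1}\prod_i\|E_i\|$. As the radius grows, the contribution of the arc vanishes. On the line we use
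\[
\frac1{2\pi}\int_{\RR}\left(\frac{g^2}4+t^2\right)^{-\frac{j+1}2}dt\le\frac12\left(\frac2g\right)^j .
\]
The bound follows because $j+1\le2^j$.
\end{proof}

The next lemma bounds a degenerate U-statistic by the error of all blocks pooled together, rather than by the error of one block.

\begin{lemma}\label{lem:ustat}
Let $Z_1,\dots,Z_J$ be independent centered random matrices with average $\overline Z$, and let $1\le i\le J$. Let $F$ be a symmetric $i$-linear map with $\|F[Z,\dots,Z]\|_F\le a\|Z\|^i$ for all $Z$. For $L=\{l_1,\dots,l_i\}$ write $F[Z_L]=F[Z_{l_1},\dots,Z_{l_i}]$. Then
\[
\bE\Bigl\|\tbinom Ji^{-1}\sum_{|L|=i}F[Z_L]\Bigr\|_F^2\le a^2(2e)^{2i}\,\bE\|\overline Z\|^{2i}.
\]
\end{lemma}

\begin{proof}
Terms with different $L$ are orthogonal in $L^2$, so the left side equals $\binom Ji^{-2}\sum_L\bE\|F[Z_L]\|_F^2$. Let $\omega_1,\dots,\omega_J$ be independent random signs and $Z_\omega=J^{-1}\sum_l\omega_lZ_l$. Expand $F[Z_\omega,\dots,Z_\omega]$ in the Walsh basis. A repeated index lowers the Walsh degree. Hence for $|L|=i$ the coefficient of $\prod_{l\in L}\omega_l$ is exactly $i!\,J^{-i}F[Z_L]$. By Bessel's inequality,
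\[
\sum_{|L|=i}\|F[Z_L]\|_F^2\le\left(\frac{J^i}{i!}\right)^2a^2\,\bE_\omega\|Z_\omega\|^{2i}.
\]
We have $J^i/(i!\binom Ji)\le i^i/i!\le e^i$. For fixed $\omega$, the matrix $Z_\omega$ is the difference of two partial sums of $\overline Z$, each of which is a conditional expectation of $\overline Z$. Thus $\bE\|Z_\omega\|^{2i}\le2^{2i}\bE\|\overline Z\|^{2i}$, and the lemma follows.
\end{proof}

Finally, expanding the fourth power shows that the average $\overline Z$ of $m$ independent copies of a centered random matrix $Z$ satisfies
\begin{equation}\label{eq:four}
\bE\|\overline Z\|_F^4\le\frac{3(\bE\|Z\|_F^2)^2}{m^2}+\frac{\bE\|Z\|_F^4}{m^3}.
\end{equation}

\section{Error analysis for a single data set}\label{sec:single}

Denote $E_0=\Sigma-A$ and $\alpha=8\|E_0\|/\Delta$, and let $\cG$ be the event $\{\alpha\le1/4\}$. Lemma \ref{lem:cov} with $t=3\log n$, together with \eqref{eq:n}, gives
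\begin{equation}\label{eq:G}
\Pr(\cG^c)\le n^{-3},\qquad\bE\alpha\le C\eps .
\end{equation}
On $\cG$ the gap $g$ of $A$ is at least $\Delta/2$, and $\|E_0\|<g/2$. We first analyze $P^\circ$ conditionally on the pilot.

\begin{proposition}\label{prop:cond}
On $\cG$ we have
\[
\bigl\|\bE[P^\circ\mid A]-P\bigr\|_F\le\frac{2\sqrt k\,\alpha}n,\qquad\bE\bigl[\|P^\circ-P\|_F^2\mid A\bigr]\le Ck\eps^2 .
\]
\end{proposition}

\begin{proof}
Unrolling \eqref{eq:rec} and averaging over $\pi$ gives
\[
P^\circ=\Pi(A)+\sum_{j=1}^J\tbinom Jj^{-1}\sum_{|L|=j}T_j\bigl[(\Sigma_l-A)_{l\in L}\bigr].
\]
Write $\Sigma_l-A=E_0+Z_l$, where the $Z_l=\Sigma_l-\Sigma$ are centered and independent of each other and of $A$. By multilinearity and the identity $\binom{J-i}{j-i}/\binom Jj=\binom ji/\binom Ji$,
\begin{equation}\label{eq:hoeff}
P^\circ=\Pi(A)+\sum_{j=1}^JT_j[E_0,\dots,E_0]+\sum_{j=1}^J\sum_{i=1}^j\binom jiH_{j,i},
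\end{equation}
where $H_{j,i}=\binom Ji^{-1}\sum_{|L|=i}T_j[Z_L,E_0,\dots,E_0]$. Each $H_{j,i}$ is centered given $A$. Lemma \ref{lem:taylor} and $4^J\ge n$ then yield
\[
\bigl\|\bE[P^\circ\mid A]-P\bigr\|_F\le\sqrt k\sum_{j>J}\alpha^j\le\frac{2\sqrt k\,\alpha}n .
\]

Next apply Lemma \ref{lem:ustat} conditionally on $A$, with $a=\sqrt k\,(8/\Delta)^i\alpha^{j-i}$. It gives
\[
\bigl(\bE[\|H_{j,i}\|_F^2\mid A]\bigr)^{1/2}\le\sqrt k\,\beta_i^i\,\alpha^{j-i},\qquad\beta_i=\frac{16e}{\Delta}\bigl(\bE\|\overline Z\|^{2i}\bigr)^{\frac1{2i}} .
\]
The matrix $\overline Z$ is the error of a sample covariance of at least $n/20$ observations. By Lemma \ref{lem:cov}, $\beta_i\le C\kappa\sqrt{(r+2i)/n}$ for $i\le J$. Hence $\beta_i\le C\eps\sqrt i$, and also $\beta_i\le1/4$ by \eqref{eq:n}. We use the first bound for one factor $\beta_i$ and the second for the others. The conditional $L^2$ norm of the double sum in \eqref{eq:hoeff} is then at most
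\[
C\sqrt k\,\eps\sum_{j\ge1}2^j\sqrt j\,4^{1-j}\le C\sqrt k\,\eps .
\]
The squared conditional bias is at most $k/n^2\le k\eps^2$, so the second claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:single}]
Suppose that $\cG$ holds and $P^\sharp\ne P^\circ$. Then $P^\sharp=0$ and $\|P^\circ-P\|_F\ge(n-1)\sqrt k$, while $\|P\|_F=\sqrt k$. Consequently, everywhere on $\cG$,
\[
\|P^\sharp-P\|_F\le\|P^\circ-P\|_F,\qquad\|P^\sharp-P^\circ\|_F\le\frac{4\|P^\circ-P\|_F^2}{n\sqrt k}.
\]
On $\cG^c$ we use $\|P^\sharp-P\|_F\le2n\sqrt k$. Proposition \ref{prop:cond} and \eqref{eq:G} give
\begin{align*}
\bE\|P^\sharp-P\|_F^2&\le Ck\eps^2+\frac{4k}n,\\
\|\bE P^\sharp-P\|_F&\le\frac{C\sqrt k\,\eps}n+\frac{C\sqrt k\,\eps^2}n+\frac{2\sqrt k}{n^2}.
\end{align*}
Both claims now follow from \eqref{eq:basic}.
\end{proof}

\section{Error analysis for the distributed estimator}\label{sec:dist}

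To treat exact and rounded messages together, we list the properties that the server needs. The triples $(W,Q,S)$ of the $m$ machines are independent and identically distributed, and satisfy the following conditions.
\begin{enumerate}
\item[(a)] $\|W\|_F\le2n\sqrt k$ and $\bE\|W-P\|_F^2\le Ck\eps^2$.
\item[(b)] There is a deterministic $W_*=PW_*$ with $s_k(W_*)\ge\frac12$ and $\|\bE W-W_*\|_F^2\le Ck\eps^2/n^2$.
\item[(c)] $\bE[Q-\Sigma W]=0$ and $\bE\|Q-\Sigma W\|_F^2\le C\Delta^2k\eps^2$.
\item[(d)] $S$ is symmetric and independent of $W$, and $\bE\|\oS-\Sigma\|^4\le C\|\Sigma\|^4r^2/m^2$ for $m>n^2$.
\end{enumerate}

\begin{proposition}\label{prop:first}
Under (a) and (b), $\bE\|\tP-P\|_F^2\le Ck\eps^2(m^{-1}+n^{-2})$.
\end{proposition}

\begin{proof}
The matrix $W_*$ has rank $k$, so $\|\tP^\perp\oW\|_F\le\|\oW-W_*\|_F$ by the Eckart--Young theorem. Since $W_*W_*^\top\succeq P/4$,
\[
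\|\tP-P\|_F=\sqrt2\,\|\tP^\perp P\|_F\le2\sqrt2\,\|\tP^\perp W_*\|_F\le4\sqrt2\,\|\oW-W_*\|_F .
\]
Finally, $\bE\|\oW-W_*\|_F^2\le m^{-1}\bE\|W-P\|_F^2+\|\bE W-W_*\|_F^2$.
\end{proof}

For the second correction we have a deterministic error decomposition. Denote $D=\oS-\Sigma$ and $N=\oQ-\Sigma\oW$.

\begin{proposition}\label{prop:second}
If $s_k(\oW)\ge1/4$ and $\|D\|\le\Delta/4$, then
\[
\|\Pi(\Sigma^\sharp)-P\|_F\le\frac{9\|D\|\,\|\tP-P\|_F+24\|N\|_F}{\Delta}.
\]
\end{proposition}

\begin{proof}
The singular value decomposition of $\oW$ shows that $\oW\,\oW^+\tP=\tP$ and $\|\oW^+\tP\|\le4$. Hence $\Gamma=\Gamma_0-\tP^\perp D\tP$ with $\Gamma_0=\tP^\perp N\oW^+\tP$, and
\[
\Sigma^\sharp=\Sigma+\widetilde D+\Gamma_0+\Gamma_0^\top,\qquad\widetilde D=\tP D\tP+\tP^\perp D\tP^\perp .
\]
We have $\|\widetilde D\|\le\|D\|\le\Delta/4$ and
\[
\|P^\perp\widetilde DP\|_F\le\|D\|\bigl(\|P^\perp\tP\|_F+\|\tP^\perp P\|_F\bigr)=\sqrt2\,\|D\|\,\|\tP-P\|_F .
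\]
By Lemma \ref{lem:pert} (iii), $\|\Pi(\Sigma+\widetilde D)-P\|_F\le9\|D\|\|\tP-P\|_F/\Delta$. The gap of $\Sigma+\widetilde D$ is at least $\Delta/2$, and $\|\Gamma_0+\Gamma_0^\top\|_F\le4\sqrt2\|N\|_F$. Lemma \ref{lem:pert} (ii) therefore gives $\|\Pi(\Sigma^\sharp)-\Pi(\Sigma+\widetilde D)\|_F\le24\|N\|_F/\Delta$.
\end{proof}

\begin{proposition}\label{prop:server}
Under \eqref{eq:n} and (a)--(d), $\bE\|\widehat P-P\|_F^2\le Ck\eps^2/m$ for all $m\ge1$.
\end{proposition}

\begin{proof}
For $m\le n^2$ this is Proposition \ref{prop:first}. Let $m>n^2$. By (b) and \eqref{eq:basic}, $\|\bE W-W_*\|\le1/8$. So $s_k(\oW)<1/4$ implies $\|\oW-\bE W\|_F>1/8$. Markov's inequality, \eqref{eq:four}, (a) and $k\le n$ give
\[
\Pr\bigl(s_k(\oW)<\tfrac14\bigr)\le C\left(\frac{k^2\eps^4}{m^2}+\frac{n^2k^2\eps^2}{m^3}\right)\le\frac{C\eps^2}m .
\]
Similarly, by (d),
\[
\Pr\bigl(\|D\|>\tfrac\Delta4\bigr)\le\frac{C\kappa^4r^2}{m^2}=\frac{Cn^2\eps^4}{m^2}\le\frac{C\eps^2}m .
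\]
The loss never exceeds $2k$, so these two events contribute at most $Ck\eps^2/m$.

Outside them Proposition \ref{prop:second} applies. By (c), $\Delta^{-2}\bE\|N\|_F^2\le Ck\eps^2/m$. Since $D$ and $\tP$ are independent, (d) and Proposition \ref{prop:first} give
\[
\Delta^{-2}\,\bE\bigl[\|D\|^2\|\tP-P\|_F^2\bigr]\le C\,\frac{\kappa^2r}m\cdot\frac{k\eps^2}{n^2}\le\frac{Ck\eps^2}m .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:dist}]
We verify (a)--(d) for the messages \eqref{eq:message}. Put $P'=\Pi(\Sigma')$, so that $W=P^\sharp P'$. By Lemma \ref{lem:cov} and Lemma \ref{lem:pert} (i), $\bE\|P'-P\|_F^2\le Ck\eps^2$ and $\bE\|P'-P\|\le C\eps\le1/2$. Condition (a) follows from Theorem \ref{thm:single} and
\[
W-P=(P^\sharp-P)P'+P(P'-P).
\]
Let $W_*=P\,\bE P'$. Then $\|W_*-P\|\le1/2$, so $s_k(W_*)\ge1/2$. By independence, $\bE W-W_*=(\bE P^\sharp-P)\bE P'$, and (b) follows from Theorem \ref{thm:single}. Next, $Q-\Sigma W=(\Sigma''-\Sigma)W$ is a product of independent factors. The first is centered with $\bE\|\Sigma''-\Sigma\|^2\le C\Delta^2\eps^2$, and $\bE\|W\|_F^2\le Ck$. This gives (c). Finally, $\oS$ is the sample covariance of $m$ observations that are used nowhere else, so (d) follows from Lemma \ref{lem:cov}. Proposition \ref{prop:server} completes the proof.
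\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:bits}]
Let $\eta=(nd)^{-2}$. Let $[\cdot]$ round every entry at random to one of its two neighbors in $\eta\mathbb Z$ so that its mean is preserved, with independent randomness at each use. The machine sends $[V]$, $U=[P^\sharp V]$, $Y=[\Sigma''U]$ and two roundings $x',x''$ of $x$. The server proceeds as before with
\[
W=U[V]^\top,\qquad Q=Y[V]^\top,\qquad S=\tfrac12\bigl(x'x''^\top+x''x'^\top\bigr).
\]

Each rounding error has Frobenius norm at most $\eta d=1/(n^2d)$. Given the data, $W$ has mean $P^\sharp P'$ and differs from it by at most $(2+n\sqrt k)/(n^2d)\le3/n$. So (a) and (b) remain valid. Also,
\[
Q-\Sigma W=\bigl((\Sigma''-\Sigma)U+(Y-\Sigma''U)\bigr)[V]^\top
\]
is centered, with second moment at most $C(\Delta^2k\eps^2+n^{-4})$. This gives (c), because $\Delta^2\eps^2=\|\Sigma\|^2r/n\ge1/n$. The matrix $S-xx^\top$ is centered and has Frobenius norm at most $|x|+1$. By \eqref{eq:subg}, $\bE|x|^4\le C(\tr\Sigma)^2\le Cr^2$. Hence (d) follows from \eqref{eq:four} and the unrounded case, and Proposition \ref{prop:server} gives \eqref{eq:main}.

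The message consists of $(3k+2)d$ integer multiples of $\eta$, each of expected absolute value at most $C\sqrt k$. There is a prefix-free code that spends at most $C\log(2+|z|)$ bits on the integer $z$. By Jensen's inequality the expected length is at most $Cdk\log(nd)$.
\end{proof}

\section{Analysis for small local samples}\label{sec:lower}

Throughout this section we assume \eqref{eq:spike} and $n\theta^2\le d/400$, and $v$ is uniformly distributed on the unit sphere. Write $P_v^\perp=I-vv^\top$. For a unit vector $y$, the function $\langle y,v\rangle^2$ has spherical gradient $2\langle y,v\rangle P_v^\perp y$ and spherical Laplacian $2-2d\langle y,v\rangle^2$. Integration by parts shows that every smooth positive density $p$ on the sphere satisfies
\begin{equation}\label{eq:ibp}
\bE_p\bigl[\langle y,v\rangle\langle P_v^\perp y,\nabla\log p(v)\rangle\bigr]=d\,\bE_p\langle y,v\rangle^2-1 .
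\end{equation}

Let $X\in\RR^{n\times d}$ be the data of one machine, and put $a=\theta/(1+\theta)\le\min\{\theta,\frac12\}$. As a function of $v$, the likelihood is proportional to $\exp(\frac a2|Xv|^2)$. The score is therefore
\[
\xi=aP_v^\perp X^\top Xv .
\]
For a function $M$ of $X$ with countably many values, the score of $M$ is $\nabla_v\log\Pr(M\mid v)=\bE[\xi\mid M,v]$. We shall bound the averaged Fisher information
\[
\cI(M)=\bE\bigl|\bE[\xi\mid M,v]\bigr|^2
\]
by the Shannon entropy $H(M)$. The idea is that a machine with little data cannot tell which of about $d$ directions of $X^\top X$ matters, and so has to divide its bits among them. The next lemma makes this division precise.

For a probability density $f$ with respect to Haar measure on $SO(d)$, let $\Ent(f)=\int f\log f$. For a subspace $\cV$ with projector $P_\cV$, let $K_\cV$ be the group of rotations that fix $\cV$ pointwise, and put $f_\cV(O)=\int_{K_\cV}f(OT)\,dT$. Then $\Ent(f_\cV)$ is the relative entropy of the law of the restriction $O|_\cV$ under $f$ with respect to its law under Haar measure.

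\begin{lemma}[cf.\ \cite{BCLM}]\label{lem:BL}
For every bounded density $f$ and every finite measure $\nu$ on the planes of $\RR^d$,
\[
\int\Ent(f_\cV)\,d\nu(\cV)\le2\,\Bigl\|\int P_\cV\,d\nu(\cV)\Bigr\|\,\Ent(f).
\]
\end{lemma}

\begin{proof}
Equip $SO(d)$ with the bi-invariant Frobenius metric. For smooth $h>0$, let $\nabla h(O)$ be the skew-symmetric matrix with $\langle\nabla h(O),\Omega\rangle=\frac d{ds}h(Oe^{s\Omega})|_{s=0}$ for all skew-symmetric $\Omega$. Put $\cJ(h)=\int\|\nabla h\|_F^2/h$. If $f_t$ is the heat flow started at $f$, de Bruijn's identity on this compact connected group gives $\Ent(f)=\int_0^\infty\cJ(f_t)\,dt$. The flow commutes with right translations, so $(f_\cV)_t=(f_t)_\cV$. It thus suffices to prove the inequality with $\cJ$ in place of $\Ent$.

Let $\Lambda\Omega=\Omega-P_\cV^\perp\Omega P_\cV^\perp$. This is the orthogonal projection onto the complement of the Lie algebra of $K_\cV$, and it commutes with conjugation by $K_\cV$. Since $h_\cV$ is invariant under right translation by $K_\cV$,
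\[
\nabla h_\cV(O)=\Lambda\nabla h_\cV(O)=\int_{K_\cV}T\,\bigl(\Lambda\nabla h(OT)\bigr)\,T^\top dT .
\]
The Cauchy--Schwarz inequality and integration over $O$ give $\cJ(h_\cV)\le\int\|\Lambda\nabla h\|_F^2/h$. For skew-symmetric $\Omega$,
\[
\|\Lambda\Omega\|_F^2=\|P_\cV\Omega\|_F^2+\|P_\cV^\perp\Omega P_\cV\|_F^2\le2\tr(P_\cV\Omega\Omega^\top).
\]
Integrating with respect to $\nu$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\rho(X)=\lambda_1(X^\top X)-\lambda_d(X^\top X)$ and $\rho_0=1.23\,d+4.5\sqrt{nd}$. Then $a\rho_0\le0.84\,d$ and $\Pr(\rho(X)>\rho_0)\le3e^{-d/200}$.
\end{lemma}

\begin{proof}
The first claim follows from $a\le\frac12$ and $a\sqrt n\le\theta\sqrt n\le\sqrt d/20$. Write $X=Z(I+\theta vv^\top)^{1/2}$ with $Z$ a standard Gaussian matrix, and let $b=1.1\sqrt d$. By the Gaussian bounds for extreme singular values \cite{DS} and Gaussian concentration, with probability at least $1-3e^{-d/200}$ we have $\sqrt n-b\le|Zy|\le\sqrt n+b$ for all unit vectors $y$, and $|Zv|\le\sqrt n+\sqrt d/10$. Now $\lambda_1(X^\top X)\le\|Z\|^2+\theta|Zv|^2$ and $\lambda_d(X^\top X)\ge\lambda_d(Z^\top Z)$. On this event, therefore,
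\[
\rho(X)\le(\sqrt n+b)^2-(\sqrt n-b)_+^2+2\theta n+\frac d{50}\le b^2+4b\sqrt n+\frac{\sqrt{nd}}{10}+\frac d{50}=\rho_0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:fisher}
We have $\cI(M)\le C\theta^2(n+d)\,(H(M)+1)/d$.
\end{proposition}

\begin{proof}
Let $(X_0,u)$ have the law of $(X,v)$, and let $O$ be an independent Haar rotation. By rotation invariance we may take $X=X_0O^\top$ and $v=Ou$. Then
\[
\xi=aOw,\qquad w=P_u^\perp X_0^\top X_0u .
\]
Conditioning on more variables can only increase the second moment of a conditional mean. Hence $\cI(M)\le\bE|\psi|^2$, where $\psi=\bE[\xi\mid X_0,M,u,Ou]$.

Fix $X_0$ with $\rho(X_0)\le\rho_0$, and fix the value of $M$. Since $M$ is a function of $X_0$ and $O$, the variables $u$ and $O$ are conditionally independent. The vector $u$ has density $p(u)\propto\exp(\frac a2|X_0u|^2)$. The rotation $O$ is uniform on a set of Haar measure $\Pr(M\mid X_0)$, so its density $f$ is bounded and $\Ent(f)=-\log\Pr(M\mid X_0)$. We proceed in three steps.

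First fix also $u$ with $w\ne0$, and let $\cV$ be the plane spanned by $u$ and $w$. Under Haar measure and given $Ou$, the vector $\zeta=Ow/|w|$ is uniform on the unit sphere of a space of dimension $d-1$. It therefore satisfies $\bE e^{\langle y,\zeta\rangle}\le e^{|y|^2/(2(d-1))}$ for all $y$. By the variational formula for relative entropy, the squared length of the mean of any other law on this sphere is at most $2/(d-1)$ times its relative entropy. Apply this to the law of $\zeta$ given $Ou$ under $f$. Averaging over $Ou$ and using the chain rule, we obtain
\begin{equation}\label{eq:step1}
\bE\bigl[|\psi|^2\mid X_0,M,u\bigr]\le\frac{2a^2|w|^2}{d-1}\Ent(f_\cV).
\end{equation}
If $w=0$, then $\psi=0$.

Next we show that the plane $\cV$ is spread out. Work in an eigenbasis $e_1,\dots,e_d$ of $X_0^\top X_0$, with eigenvalues $\gamma_1,\dots,\gamma_d$. Then $w_t=(\gamma_t-\sum_l\gamma_lu_l^2)u_t$, so $|w_t|\le\rho_0|u_t|$ and $|w|\le\rho_0$. Since $\nabla\log p=aw$, identity \eqref{eq:ibp} with $y=e_t$ reads
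\[
d\,\bE_pu_t^2-1=a\,\bE_p[u_tw_t]\le a\rho_0\,\bE_pu_t^2 .
\]
By Lemma \ref{lem:spread}, $\bE_pu_t^2\le7/d$. Let $\nu$ be the image of the measure $|w|^2p(u)\,du$ under $u\mapsto\cV$. Then $\int P_\cV\,d\nu=\bE_p[|w|^2uu^\top+ww^\top]$. This matrix is diagonal, because $p$ is invariant under sign changes of the coordinates. Consequently,
\begin{equation}\label{eq:step2}
\Bigl\|\int P_\cV\,d\nu\Bigr\|\le\frac{14\rho_0^2}d .
\end{equation}

Finally, combine \eqref{eq:step1}, \eqref{eq:step2} and Lemma \ref{lem:BL}. As $\rho_0^2\le Cd(n+d)$,
\[
\bE\bigl[|\psi|^2\mid X_0,M\bigr]\le\frac{56\,a^2\rho_0^2}{d(d-1)}\Ent(f)\le\frac{C\theta^2(n+d)}d\Ent(f).
\]
The expectation of $\Ent(f)$ is $H(M\mid X_0)\le H(M)$, which settles the event $\rho(X_0)\le\rho_0$. For its complement, note that $XP_v^\perp$ and $Xv$ are independent given $v$. So $|\xi|^2$ has the law of $a^2(1+\theta)\chi_n^2\chi_{d-1}^2$ with independent factors, and $(\bE|\xi|^4)^{1/2}\le3\theta^2nd$. By Jensen's inequality, the Cauchy--Schwarz inequality and Lemma \ref{lem:spread}, the complement contributes at most $C\theta^2nd\,e^{-d/400}\le C\theta^2n/d$.
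\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower} (i)]
Fix the seed for the moment. The messages $M_1,\dots,M_m$ are then functions of the local data, and the output $\widehat P=\hat v\hat v^\top$ is a function of the messages. Let $\Xi$ be the sum of their scores. Given $v$ the summands are independent and centered, so $\bE|\Xi|^2=\sum_l\cI(M_l)$. The posterior density of $v$ given the messages is smooth and positive, with logarithmic gradient $\Xi$. Apply \eqref{eq:ibp} to it with $y=\hat v$ and average over the messages:
\[
d\,\bE\langle\hat v,v\rangle^2-1=\bE\bigl[\langle\hat v,v\rangle\langle P_v^\perp\hat v,\Xi\rangle\bigr]\le\bE\bigl[|P_v^\perp\hat v|\,|\Xi|\bigr].
\]

Now average over the seed as well. For each seed, $H(M_l)$ is at most the expected length of $M_l$, because the code is prefix-free. Proposition \ref{prop:fisher} therefore gives $\bE|\Xi|^2\le Cm\theta^2(n+d)B/d$. Put $\ell=\bE|P_v^\perp\hat v|^2=\frac12\bE\|\widehat P-vv^\top\|_F^2$. By the Cauchy--Schwarz inequality,
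\[
d(1-\ell)-1\le\left(\frac{C\ell\,m\theta^2(n+d)B}d\right)^{1/2}.
\]
If $\ell\le1/4$, the left side is at least $d/4$, and so $\ell\ge cd^3/(m\theta^2(n+d)B)$. The supremum over $v$ is at least the average, which proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower} (ii)]
The loss is at most $2$, so we may assume that $d^2/(m\theta^2(n+d)s)$ is smaller than a small absolute constant.

If $n\le d$, each machine sends $s$ observations. Lemma \ref{lem:cov} and Lemma \ref{lem:pert} (i) give the risk $Cd/(\theta^2ms)$, as required.

If $n>d$, our assumption and $n\theta^2\le d$ imply $m\ge q:=\lceil d/s\rceil$. Divide the coordinates into $q$ groups of size at most $s$, and assign $\lfloor m/q\rfloor$ machines to each group. Every machine sends the corresponding columns of its sample covariance, and the server averages within the groups to form a matrix $\widetilde\Sigma$. Each column is based on $n'=n\lfloor m/q\rfloor\ge mns/(4d)\ge d$ observations. For unit vectors $y,z$, the number $y^\top(\widetilde\Sigma-\Sigma)z$ is a sum of independent centered variables. The $n'$ variables from group $l$ have $\psi_1$ norm at most $C|z_{(l)}|/n'$, where $z_{(l)}$ is the restriction of $z$ to that group. The squares of all these norms sum to at most $C/n'$. Bernstein's inequality and a union bound over two $\frac14$-nets of the sphere give $\bE\|\widetilde\Sigma-\Sigma\|^2\le Cd/n'$. By Lemma \ref{lem:pert} (i), the estimator $\Pi(\frac12(\widetilde\Sigma+\widetilde\Sigma^\top))$ has risk at most $Cd^2/(\theta^2mns)$, which is the claimed bound.
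\end{proof}

\end{document}
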